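# NONMONOTONE LINE SEARCH TECHNIQUES AS A REMEDY FOR JAMMING IN NONSMOOTH SINGLE AND MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a nonsmooth function, steepest descent with a monotone line search may jam, that is, converge to a noncritical point. The memory of the standard nonmonotone Armijo rules is shown to counteract this. For a semismooth function with a compact level set and safeguarded trial steps, every accumulation point of an infinite run with memory $M$ has a Clarke subgradient of norm $O(M^{-1/2})$. The underlying threshold on $M$ is sharp, including its constants. With a variable forgetting weight, every accumulation point is critical. For two objectives, no amount of memory rescues the usual steepest descent direction. Hence, a method using one subgradient per iteration is presented. Under a compact level set assumption, its accumulation points are Pareto critical for definable and for difference-of-convex objectives. With a small constant weight, its optimality gap vanishes at a linear rate for convex polyhedral objectives.

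**Mathematics Subject Classification.** 90C29, 49J52, 65K05.

**Keywords.** Nonsmooth optimization, multiobjective optimization, nonmonotone line search, jamming, forgetting factor.

## 1. Introduction

Line search methods are among the main tools for minimizing one or several objective functions. Their weak point is a narrow valley, in which the requirement of descent forces very short steps. In the extreme case, where the bottom of the valley is a kink, the steps may be summable and the method may converge to a noncritical point. Wolfe [23] exhibited this *jamming* for steepest descent with exact line search on a convex function. Asl and Overton [3] analyzed it for Armijo–Wolfe line searches.

Grippo *et al.* [15] relaxed the Armijo condition by comparing the new function value with the maximum of several recent ones. Raydan [21] combined their rule with the Barzilai–Borwein step, and Zhang and Hager [24] replaced the maximum by an average. Mita *et al.* [18] studied both rules for multiobjective descent methods, such as that of Fliege and Svaiter [13]. Recently, with narrow valleys as a motivation, Aminifard *et al.* [1] inserted a forgetting factor into the maximum. All these analyses assume smoothness. Since the monotone method then converges as well, they do not show what the memory achieves.

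For nonsmooth functions, one established remedy is to build a descent direction from several subgradients, as in bundle methods [23], gradient sampling [5] and the multiobjective method of Gebken and Peitz [14]. Another is to prescribe vanishing steps, as analyzed by Ermol'ev and Norkin [11] and by Davis *et al.* [9]. Closer to our subject, Crema *et al.* [8], Nesterov [19] and Ferreira *et al.* [12] used line searches with a prescribed additive tolerance on convex problems. Also, Aragón-Artacho *et al.* [2] treated nonmonotone subgradient methods for upper-$C^2$ functions. In that class, every nonzero negative subgradient is a descent direction, so convex kinks are excluded.

Here, we show that memory alone suffices. For semismooth functions with compact level sets, we determine how much memory the rules of [15, 24] need in order to exclude jamming at a given kink. We then obtain exact criticality by letting the rate of forgetting tend to zero, for one objective and, under a uniform form of semismoothness, for several. To our knowledge, no such results were available for these rules, even for convex functions.

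The necessary facts are collected in Section 2. The single objective case is settled in Section 3, and the multiobjective method is analyzed in Section 4. In Section 5, we show that neither the forgetting factor of [1] nor the direction of [13] can be used for this purpose. Section 6 concludes the work.

## 2. Preliminaries

Let $F=(F_1,\dots,F_m):\mathbb R^n\to\mathbb R^m$ be locally Lipschitz, and let $\preceq$ and $\prec$ denote the componentwise orders. We write $\partial F_i$ for the Clarke subdifferential and put
$$\partial F(x)=\operatorname{conv}\bigcup_i\partial F_i(x).$$
This mapping is upper semicontinuous, with compact convex values [7]. When $m=1$, we write $f$ instead of $F$.

**Definition 2.1.** A point $x$ is *Pareto critical* (*critical*, if $m=1$) when $0\in\partial F(x)$. We set
$$\mu(x)=\min_{g\in\partial F(x)}\|g\|,\qquad \nu(x)=\max_{g\in\partial F(x)}\|g\|,$$
and $\chi(x)=\nu(x)/\mu(x)$ when $\mu(x)>0$.

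For one objective, $\chi$ compares the slope of the walls of a valley with the slope of its bottom. For convex objectives, we also use the gap
$$u(x)=\sup_y\min_i\,\bigl(F_i(x)-F_i(y)\bigr)\ge0$$
of [22]. It vanishes exactly at the weakly Pareto optimal points, and it equals $f(x)-\inf f$ when $m=1$.

**Definition 2.2.** For a locally Lipschitz function $f$ and $x\ne z$, let
$$\omega(x,z)=\max_{g\in\partial f(x)}\frac{|f(x)-f(z)-\langle g,x-z\rangle|}{\|x-z\|}.$$

- We call $f$ *semismooth* if $\omega(x,z)\to0$ as $x\to z$, for every $z$.
- Given a compact set $\Omega$ and $\varepsilon>0$, an integer $l$ is *exceptional* for $z\in\Omega$ if $\omega(x,z)>\varepsilon$ for some $x\in\Omega$ with $2^{-l-1}<\|x-z\|\le2^{-l}$. We say that $f$ has *property (U)* if, for all $\Omega$ and $\varepsilon$, the number of exceptional integers is bounded uniformly in $z\in\Omega$.

Functions that are semismooth in the sense of Mifflin [17] satisfy the first condition [20], and property (U) clearly implies it.

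Below, *definable* refers to an o-minimal structure on the real field [10]. Semialgebraic functions and the usual losses of ReLU networks are examples. The next lemma gives a uniform version of the semismoothness theorem of Bolte *et al.* [4]. The idea of counting exceptional scales comes from quantitative differentiation [6].

**Lemma 2.1.** *Finite convex functions, $C^1$ functions, locally Lipschitz definable functions, and their linear combinations have property (U).*

*Proof.* Let $L$ be a Lipschitz constant of $f$ on an open ball containing all points within distance $2$ of $\Omega$. As $\Omega$ is bounded, it suffices to count the integers $l\ge0$. For $z\in\Omega$, a unit vector $v$ and $0<t\le2$, put
$$\phi(t,v)=\frac{f(z+tv)-f(z)}{t}\in[-L,L].$$

If $f$ is convex, then $\phi$ is nondecreasing in $t$ and $L$-Lipschitz in $v$. Moreover,
$$0\le\langle g,v\rangle-\phi(t,v)\le2\bigl(\phi(2t,v)-\phi(t,v)\bigr),\qquad g\in\partial f(z+tv).$$
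Fix a finite $\varepsilon/(8L)$-net of the unit sphere. If $l$ is exceptional, then $\phi(2^{1-l},v)-\phi(2^{-l-1},v)>\varepsilon/4$ for some $v$ in the net. For fixed $v$, these differences are nonnegative and sum to at most $4L$. So, each point of the net accounts for at most $16L/\varepsilon$ integers. The resulting bound depends only on $n$, $L$, $\varepsilon$ and $\operatorname{diam}\Omega$.

If $f$ is definable, so is the graph of $\partial f$. Let $E_z$ be the set of $t\in(0,1]$ for which $\omega(z+tv,z)>\varepsilon$ for some unit vector $v$. By definable choice, we can select such a vector $v(t)$, definably in $(z,t)$. Put $\varphi(t)=\phi(t,v(t))$.

By cell decomposition [10], $E_z$ is a union of points and open intervals, whose number is bounded independently of $z$, such that $\varphi$ and the coordinates of $v$ are $C^1$ and monotone on each interval. By Theorem 5.8 of [9], along an absolutely continuous curve $x(t)$ we have $(f\circ x)'(t)=\langle g,x'(t)\rangle$ for almost all $t$ and all $g\in\partial f(x(t))$. For $x(t)=z+tv(t)$, this reads $\varphi+t\varphi'=\langle g,v+tv'\rangle$. Hence,
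$$\varepsilon/t\le|\varphi'(t)|+L\|v'(t)\|$$
almost everywhere on $E_z$. Integrating over one of the intervals $(t_1,t_2)$ gives $\log(t_2/t_1)\le2L(n+1)/\varepsilon$, which proves (U).

For $C^1$ functions, (U) follows from uniform continuity of the gradient on balls. For linear combinations, it follows from $\partial(af+bh)\subseteq a\,\partial f+b\,\partial h$. □

We consider iterations of the form
$$x_{k+1}=x_k-\alpha_kg_k,\qquad \alpha_k>0,\quad g_k\in\textstyle\bigcup_i\partial F_i(x_k).\tag{2.1}$$
For every $z$ and $j<l$, they satisfy
$$\|x_j-z\|^2-\|x_l-z\|^2+\sum_{k=j}^{l-1}\alpha_k^2\|g_k\|^2=2\sum_{k=j}^{l-1}\alpha_k\langle g_k,x_k-z\rangle.\tag{2.2}$$
The use of a semismooth expansion along a stretch of iterates, as in the following lemma, is familiar from the analysis of prescribed steps [11].

**Lemma 2.2.** *Let all $F_i$ be semismooth. Suppose that, in (2.1), $F(x_k)$ converges and $\|x_{k+1}-x_k\|\to0$. If an accumulation point $\bar x$ is not Pareto critical, then $x_k\to\bar x$ and $\sum_k\alpha_k<\infty$.*

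*Proof.* Put $\mu=\mu(\bar x)$. On a sufficiently small ball $B$ of radius $r$ around $\bar x$, every $g\in\partial F_i(x)$ lies within $\mu/2$ of $\partial F(\bar x)$ and satisfies
$$\langle g,x-\bar x\rangle\le F_i(x)-F_i(\bar x)+\mu r/100.$$
Convex combinations of such vectors have norm at least $\mu/2$. Thus, $\sum_{k=j}^{l-1}\alpha_k\le4r/\mu$ whenever $x_j,\dots,x_l\in B$.

If $x_k\not\to\bar x$, take $r$ so small that the sequence leaves $B$ infinitely often. Then there are arbitrarily late stretches $x_j,\dots,x_l\in B$ with $\|x_j-\bar x\|\ge3r/4$ and $\|x_l-\bar x\|\le r/4$. Since $F(x_k)\to F(\bar x)$, identity (2.2) gives $r^2/2\le8r^2/100+o(1)$, a contradiction. So $x_k\to\bar x$, and the above bound yields summability. □

## 3. Analysis of the nonmonotone line search techniques for a nonsmooth function

Let $m=1$ and $f_k=f(x_k)$. Given any nonzero $g_k\in\partial f(x_k)$, the step $\alpha_k$ is the largest $\alpha\in\{a_k,\sigma a_k,\sigma^2a_k,\dots\}$ satisfying
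$$f(x_k-\alpha g_k)\le R_k-\gamma\alpha\|g_k\|^2,\tag{3.1}$$
in which

- $\gamma,\sigma\in(0,1)$ are fixed;
- the trial steps are *safeguarded*, meaning that $0<\underline a\le a_k\le\bar a$, and are otherwise arbitrary;
- the reference value is given by $R_0=f_0$ and one of the rules

$$R_k=\max_{0\le j\le\min\{k,M\}}f_{k-j},\tag{3.2}$$
$$R_{k+1}=(1-\delta_k)R_k+\delta_kf_{k+1},\qquad\delta_k\in(0,1].\tag{3.3}$$

These are the rules of [15] and [24]. Safeguarded Barzilai–Borwein trial steps are allowed. We say that (3.3) has *memory $M$* if $\delta_k\to1/(M+1)$. We also consider the *variable weight*
$$\delta_k=\min\{1/2,\ R_k-f_{k+1}\}.\tag{3.4}$$

The backtracking terminates if $f_k<R_k$, or if $f$ is differentiable at $x_k$ and $g_k=\nabla f(x_k)$. Under (3.3) with $\delta_k<1$, the first condition holds for all $k\ge1$. So, in that case, only the initial line search needs an assumption.

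Define
$$\Theta(\chi)=\frac{(1-\sigma)(\chi^2-2)+\gamma\chi^2}{\sigma}.$$

**Theorem 3.1.** *Assume that*

(i) *$f$ is locally Lipschitz and semismooth;*

(ii) *$\{x:f(x)\le f_0\}$ is compact;*

(iii) *the above method generates an infinite sequence.*

*Under (3.2), or under (3.3) with memory $M$, every noncritical accumulation point $\bar x$ satisfies*
$$M+1\le\Theta(\chi(\bar x)).\tag{3.5}$$
*In particular, every accumulation point satisfies*
$$\mu(\bar x)\le\nu(\bar x)\sqrt{\frac{2}{\sigma(M+1)}}.$$
*Under (3.3) with the weight (3.4), every accumulation point is critical.*

*Proof.* Put $e_k=R_k-f_{k+1}$. By (3.1),
$$e_k\ge\gamma\alpha_k\|g_k\|^2\ge(\gamma/\bar a)\|x_{k+1}-x_k\|^2.\tag{3.6}$$
For both rules, $f_k\le R_k$ and $R_k$ is nonincreasing. So, the iterates stay in the level set, and $R_k$ has a limit $\bar f$. Under (3.2), we set $\delta_k=1/(M+1)$. The argument has four phases.

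**Phase 1.** We have $e_k\to0$, $f_k\to\bar f$, and
$$f_j-\bar f\le\sum_{k\ge j}\delta_ke_k.\tag{3.7}$$

Under (3.3), $R_k-R_{k+1}=\delta_ke_k$. This gives (3.7) and $\delta_ke_k\to0$. Hence $e_k\to0$ for both choices of weights, and so $f_k\to\bar f$.

Under (3.2), we first argue as in [15]. If $f_{k+1}\to\bar f$ along a set of indices, then $e_k\to0$ along it. By (3.6) and uniform continuity, $f_k\to\bar f$ along it as well. Starting from the indices attaining the maximum in (3.2) and repeating this $M$ times, we reach all large indices.

Next, $R_k=e_k+f_{k+1}\le e_k+R_{k+M+1}$. Therefore,
$$f_j-\bar f\le R_{j+i}-\bar f\le\sum_{l\ge0}e_{j+i+l(M+1)},\qquad i=0,\dots,M.$$
Averaging over $i$ yields (3.7).

In particular, $\delta=\lim\delta_k$ exists. It equals $0$ for (3.4), and $1/(M+1)$ in the other cases. From now on, let $\bar x$ be a noncritical accumulation point, and let $\mu,\nu,\chi$ refer to $\bar x$.

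**Phase 2.** We have $x_k\to\bar x$, and $T_j=\sum_{k\ge j}\alpha_k$ is finite, with
$$(\mu-o(1))T_j\le\|x_j-\bar x\|\le(\nu+o(1))T_j.\tag{3.8}$$

The first two claims follow from Phase 1, (3.6) and Lemma 2.2. For (3.8), note that $(x_j-\bar x)/T_j$ is an average of the vectors $g_k$, $k\ge j$. So, its distance from $\partial f(\bar x)$ tends to zero.

**Phase 3.** We have $e_k\le(\Theta(\chi)\mu^2+o(1))\alpha_k$.

For large $k$ we have $\alpha_k<\underline a$, and so the step $\alpha_k/\sigma$ was rejected. Apply Lebourg's mean value theorem [7] between $x_{k+1}$ and the rejected point. It gives a subgradient $h_k$, at a point tending to $\bar x$, such that
$$e_k<-\Bigl(\frac1\sigma-1\Bigr)\alpha_k\langle h_k,g_k\rangle+\frac\gamma\sigma\alpha_k\|g_k\|^2.$$
The claim follows from $\|g_k\|\le\nu+o(1)$ and
$$-\langle h_k,g_k\rangle=\frac{\|h_k\|^2+\|g_k\|^2}{2}-2\Bigl\|\frac{h_k+g_k}{2}\Bigr\|^2\le\nu^2-2\mu^2+o(1).$$

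**Phase 4.** We have $\delta\,\Theta(\chi)\ge1$.

Semismoothness, (3.7), (3.8) and Phase 3 give
$$\langle g_k,x_k-\bar x\rangle=f_k-\bar f+o(T_k)\le(\delta\Theta(\chi)\mu^2+o(1))T_k.$$
Take $z=\bar x$ in (2.2) and let $l\to\infty$. As $j\to\infty$, we obtain
$$(\mu^2-o(1))\Bigl(T_j^2+\sum_{k\ge j}\alpha_k^2\Bigr)\le(\delta\Theta(\chi)\mu^2+o(1))\cdot2\sum_{k\ge j}\alpha_kT_k.$$
Since $2\sum_{k\ge j}\alpha_kT_k=T_j^2+\sum_{k\ge j}\alpha_k^2$, the claim follows.

This is impossible when $\delta=0$, and it is (3.5) otherwise. The bound on $\mu(\bar x)$ follows from $\Theta(\chi)\le2\chi^2/\sigma$. □

For a $C^1$ function, $\chi=1$ and $\Theta(1)<1$, so the classical convergence theorem is recovered. A piecewise affine function with finitely many pieces, convex or not, has finitely many distinct subdifferentials. Thus, some finite memory makes all its accumulation points critical.

The next result shows that $\Theta$ cannot be lowered.

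**Theorem 3.2.** *Let $M\ge1$ and $\chi\ge1$ satisfy $M+1<\Theta(\chi)$. Consider (3.2), or (3.3) with $\delta_k\equiv1/(M+1)$. There are a convex polyhedral function on $\mathbb R^2$ with compact level sets, a starting point and safeguarded trial steps for which the method converges to a noncritical point $\bar x$ with $\chi(\bar x)=\chi$. The function is differentiable at every iterate.*

*Proof.* We have
$$\Theta(\chi)-\gamma\chi^2=\frac{1-\sigma}{\sigma}\bigl((1+\gamma)\chi^2-2\bigr).$$
This is positive, since otherwise $\Theta(\chi)\le\gamma\chi^2<1$. Put $\beta=\sqrt{\chi^2-1}$ and
$$f(y,t)=\max\{\beta|y|+t,\ -t-1\}.\tag{3.9}$$
The origin is noncritical, and $\chi(0)=\chi$. For $q\in(0,1)$ and $k\ge1$, define
$$x_k=q^k\Bigl(\frac{(-1)^k\beta}{1+q},\ \frac1{1-q}\Bigr),\qquad g_k=((-1)^k\beta,1),\qquad\alpha_k=q^k.$$
These satisfy (2.1), and $f_k=bq^k$ with $b=\beta^2/(1+q)+1/(1-q)$. Let $x_0=x_1+a_0g_1$. Every $a_0>0$ is accepted, and $f_0=f_1+a_0\chi^2$.

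Under (3.2), choose $a_0$ with $f_0\ge bq^{-M}$, and put $c(q)=b(q^{-M}-q)$. Then $e_k\ge c(q)\alpha_k$ for $k\ge1$, with equality for $k>M$.

Under (3.3), write $\delta=1/(M+1)$, take $q>1-\delta$, and put $\rho=\delta q/(q-1+\delta)>1$. Choose $a_0$ so that $R_1=\rho f_1$. Then $R_k=\rho f_k$ and $e_k=c(q)\alpha_k$ for all $k\ge1$, where now $c(q)=bq(1-q)/(q-1+\delta)$.

In both cases, $c(q)\to M+1$ as $q\to1$, and $c(q)\to\infty$ at the other end of its domain. Fix $q$ with $\gamma\chi^2<c(q)<\Theta(\chi)$. Then every $\alpha_k$ satisfies (3.1). For $k>M$ and $\alpha\ge\alpha_k/\sigma$, we have
$$f(x_k-\alpha g_k)+\gamma\alpha\chi^2\ge f_{k+1}+(\alpha-\alpha_k)(\chi^2-2)+\gamma\alpha\chi^2\ge f_{k+1}+\Theta(\chi)\alpha_k>R_k,$$
so $\alpha$ is rejected. It remains to take $a_k=q^k$ for $1\le k\le M$ and, for $k>M$, the number $a_k\in(\sigma,1]$ of the form $q^k\sigma^{-h}$ with an integer $h\ge0$. □

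## 4. Least slack strategy for multiobjective optimization

For several objectives, the search direction has to be changed (see Section 5). We keep the componentwise average-type reference values of [18], and use a subgradient of the objective that is closest to its reference value. Let $\mathbf 1=(1,\dots,1)$.

**Algorithm 1.** Nonmonotone least slack algorithm

**Step 0.** {Initialization} Choose $x_0$, a vector $R^0\succ F(x_0)$, and $\gamma,\sigma\in(0,1)$. Set $k=0$.

**Step 1.** {Direction} Choose $i_k$ minimizing the slack $D_{i,k}=R_i^k-F_i(x_k)$, and any $g_k\in\partial F_{i_k}(x_k)$. **If** $g_k=0$, **then stop**.

**Step 2.** {Line search} Choose $a_k\in(0,\bar a]$. Let $\alpha_k$ be the largest $\alpha\in\{a_k,\sigma a_k,\dots\}$ with
$$F(x_k-\alpha g_k)\preceq R^k-\gamma\alpha\|g_k\|^2\mathbf 1.$$

**Step 3.** {Forgetting} Set $x_{k+1}=x_k-\alpha_kg_k$. Choose $\delta_k\in(0,1/2]$ and set $R^{k+1}=(1-\delta_k)R^k+\delta_kF(x_{k+1})$. Increase $k$ by one and **goto** Step 1.

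If the algorithm stops, then $x_k$ is Pareto critical. The counterpart of (3.4) is
$$\delta_k=\min\Bigl\{\frac12,\ \max_i\bigl(R_i^k-F_i(x_{k+1})\bigr)\Bigr\}.\tag{4.1}$$
Besides safeguarded trial steps, we consider the trial step used in [1], capped from above:
$$a_k=\min\{\bar a,\ \alpha_{k-1}\|g_{k-1}\|/\|g_k\|\},\qquad k\ge1.\tag{4.2}$$

Throughout this section, $\Omega=\{x:F(x)\preceq R^0\}$ is assumed to be compact. Since $R^k$ is nonincreasing, all iterates lie in $\Omega$. Let $L$ be a Lipschitz constant of all $F_i$ on an open ball containing all possible trial points and all points within distance $2$ of $\Omega$. Put $D_k=\min_iD_{i,k}$.

**Theorem 4.1.** *Assume that $\Omega$ is compact and that Algorithm 1 does not stop.*

(a) *Let all $F_i$ have property (U). Use the weight (4.1), with safeguarded trial steps or with (4.2). Then $F(x_k)$ converges, and every accumulation point is Pareto critical.*

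(b) *Let all $F_i$ be convex. Use safeguarded trial steps and prescribed weights with $\delta_k\to0$ and $\sum_k\delta_k=\infty$. Then, for every $\varepsilon>0$, we have $u(x_k)\le\varepsilon$ from some index on. This index depends only on $\varepsilon,m,n,L,\operatorname{diam}\Omega,D_0$ and $\gamma,\sigma,\underline a,\bar a,\{\delta_k\}$.*

(c) *Let all $F_i$ be convex and polyhedral. Use safeguarded trial steps and a sufficiently small constant weight. Then either some iterate is weakly Pareto optimal, or $u(x_k)\to0$ R-linearly.*

Part (b) includes the plain running average $\delta_k=1/(k+2)$. It is also informative for smooth problems, because its bound involves no Lipschitz constant of the gradients.

We begin with some elementary estimates. By Steps 2 and 3,
$$D_{i,k+1}=(1-\delta_k)\bigl(D_{i,k}+F_i(x_k)-F_i(x_{k+1})\bigr)\ge\tfrac12\gamma\alpha_k\|g_k\|^2>0.\tag{4.3}$$
Every trial value $\alpha\le D_k/(2L^2)$ is accepted. So, the line search terminates, and
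$$\alpha_k\ge\min\{a_k,\ \sigma D_k/(2L^2)\}.\tag{4.4}$$
Writing $s_k=\|x_{k+1}-x_k\|$, we also get from (4.3) that
$$s_k\le\min\Bigl\{\sqrt{2\bar aD_{k+1}/\gamma},\ \frac{2D_{k+1}}{\gamma\|g_k\|}\Bigr\},\qquad D_k\le2D_{k+1}+Ls_k.\tag{4.5}$$

The key lemma says that the slack cannot be used up unless the recent subgradients have a short convex combination.

**Lemma 4.1.** *Let all $F_i$ have property (U), and let $\mu>0$ and $P\ge1$. There are $N$ and $\delta_*>0$, depending only on $\mu,P,L,m$ and the bounds in (U), with the following property. If $K\ge N$ and*
$$\delta_j\le\delta_*,\qquad D_K\le P\alpha_j,\qquad\alpha_{K-1}\le P\alpha_j,\qquad\alpha_j\le P\alpha_{j+1}\tag{4.6}$$
*for $K-N\le j<K$, then*
$$\operatorname{dist}\bigl(0,\operatorname{conv}\{g_{K-N},\dots,g_{K-1}\}\bigr)<\mu.\tag{4.7}$$

*Proof.* Put $\varepsilon=\mu^2/12$ and $\delta_*=\varepsilon/(NL^2)$, where $N$ will be fixed below. Suppose that (4.7) fails, so that $\mu\le L$. Let $z=x_K$ and $T_j=\alpha_j+\dots+\alpha_{K-1}$. Then
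$$\mu T_j\le\|x_j-z\|\le LT_j,\qquad T_{j-1}\le2PT_j,\qquad T_{K-N}\ge(N/P)T_{K-1}.\tag{4.8}$$

**Phase 1.** We compare the function values with the slacks.

Iterating (4.3) gives
$$D_{i,K}=\pi_jD_{i,j}+\sum_{l=j}^{K-1}\pi_l\bigl(F_i(x_l)-F_i(x_{l+1})\bigr),\qquad\pi_l=\prod_{h=l}^{K-1}(1-\delta_h).$$
Here $1/2\le1-\varepsilon/L^2\le\pi_l\le1$ and $|F_i(x_l)-F_i(x_{l+1})|\le L^2\alpha_l$. Hence, for every $i$,
$$F_i(x_j)-F_i(z)\le D_{i,K}+\varepsilon T_j.\tag{4.9}$$
Taking $i=i_K$ in the same identity shows that $D_j\le2(D_K+L^2T_j)$. Taking $i=i_j$ and using (4.6) then gives
$$D_{i_j,K}\le D_j+L^2T_j\le(2P+3L^2)T_j.\tag{4.10}$$

**Phase 2.** We find a long range of good scales.

Call $T>0$ *bad* if, for some $i$, one of the following holds:

- $\varepsilon T<D_{i,K}\le(2P+3L^2)T$;
- the function $F_i$ has $\omega(x,z)>\varepsilon/L$ at some $x\in\Omega$ with $\mu T\le\|x-z\|\le LT$.

By (U), the bad values are covered by a bounded number of intervals, each with a bounded ratio of endpoints. These bounds do not depend on $N$, $K$ or $z$. So, we can fix $N$ so large that $[T_{K-1},T_{K-N}]$ must contain an interval $[t,Qt]$ without bad values, where $Q=4PL/\mu$.

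If $T_j\in[t,Qt]$, then (4.10) forces $D_{i_j,K}\le\varepsilon T_j$. Together with (4.8) and (4.9), this yields
$$\langle g_j,x_j-z\rangle\le F_{i_j}(x_j)-F_{i_j}(z)+\varepsilon T_j\le3\varepsilon T_j.\tag{4.11}$$

**Phase 3.** The iterates cannot cross this range.

Let $p$ and $q$ be the smallest indices in $[K-N,K-1]$ with $T_p\le Qt$ and $T_q\le t$, respectively. By (4.8), $T_p\ge Qt/(2P)=2Lt/\mu$, so $p<q$. Inequality (4.11) holds for $p\le j<q$. Thus, (2.2) gives
$$\mu^2T_p^2\le\|x_p-z\|^2\le L^2t^2+6\varepsilon T_p^2\le\tfrac34\mu^2T_p^2,$$
a contradiction. □

**Lemma 4.2.** *Let all $F_i$ have property (U), and let the trial steps be safeguarded. For every $\mu>0$, there are $N$ and $\delta_*>0$ such that (4.7) holds whenever $K\ge N$ and*
$$D_K\le D_j,\qquad\delta_j\le\delta_*\qquad(K-N\le j<K).$$

*Proof.* We have $D_k\le D_{i_0,k}\le D_0+L\operatorname{diam}\Omega$. So, (4.4) gives $D_k\le c\alpha_k$, where
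$$c=\max\{2L^2/\sigma,\ (D_0+L\operatorname{diam}\Omega)/\underline a\}.$$
We may assume that $\|g_j\|\ge\mu$ for $K-N\le j<K$, since otherwise (4.7) is immediate. Then $\alpha_j\le2D_{j+1}/(\gamma\mu^2)$ by (4.3). Consequently, (4.6) holds with $P=1+c+2c/(\gamma\mu^2)$, and Lemma 4.1 applies. □

*Proof of Theorem 4.1.* (a) Put $E_k=\max_i(R_i^k-F_i(x_{k+1}))$. The sum $\sum_iR_i^k$ is bounded below and decreases by at least $\delta_kE_k$ at iteration $k$. Hence $E_k\to0$. It follows that $F(x_k)$ converges and that $\delta_k$, $D_k$ and $s_k$ tend to zero.

Suppose that an accumulation point $\bar x$ is not Pareto critical, and put $\mu=\mu(\bar x)/2$. By Lemma 2.2, $x_k\to\bar x$. So, all convex combinations of sufficiently late subgradients have norm at least $\mu$, and (4.7) fails for each fixed $N$ and all large $K$.

The positive sequence $D_k$ tends to zero, and so it attains a new minimum infinitely often. For safeguarded trial steps, this contradicts Lemma 4.2.

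Under (4.2), the cap is eventually inactive. From then on, $s_k$ is nonincreasing and changes only through backtracking. Since $s_k\to0$, the trial step is rejected at infinitely many indices $K$. For large such $K$ and $K-N\le j<K$, we have
$$D_K\le2L^2a_K\le\frac{2L^3}{\mu}\alpha_j,\qquad\alpha_{K-1}\le\frac L\mu\alpha_j.$$
Moreover, (4.3) and (4.4) give
$$\alpha_{j+1}\ge\min\Bigl\{\frac\mu L,\frac{\sigma\gamma\mu^2}{4L^2}\Bigr\}\alpha_j.$$
So, (4.6) holds with a constant $P$ independent of $N$. This contradicts Lemma 4.1.

(b) Define
$$\psi_k=\max_x\min_i\bigl(R_i^k-F_i(x)\bigr),$$
and let $X_k\subseteq\Omega$ be the set of maximizers. Then $u(x_k)\le\psi_k$, $D_k\le\psi_k$ and $\psi_0\le D_0+L\operatorname{diam}\Omega$. Since $R_i^k-R_i^{k+1}\ge\delta_kD_{k+1}$ for all $i$, we also have
$$\psi_{k+1}\le\psi_k-\delta_kD_{k+1}.\tag{4.12}$$

For $j\le K$ and $x\in X_K$, convexity gives
$$\psi_K\le R^j_{i_j}-F_{i_j}(x)\le D_j+L\|x_j-x_K\|-\langle g_j,x-x_K\rangle.$$
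Taking a convex combination, we see that (4.7) implies
$$\psi_K\le\max_{K-N\le j<K}\bigl(D_j+L\|x_j-x_K\|\bigr)+\mu\operatorname{dist}(x_K,X_K).\tag{4.13}$$

Apply Lemma 4.2 with $\mu=\varepsilon/(2\operatorname{diam}\Omega)$, and choose $k_0$ such that $\delta_k\le\delta_*$ for $k\ge k_0$. Iterating (4.5) backwards, we find $d>0$ such that $D_K<d$ has two consequences: $K\ge k_0+N$, and the maximum in (4.13) is at most $\varepsilon/2$.

By (4.12), there is a first index $K$ with $D_K<d$, and it satisfies $d\sum_{k<K-1}\delta_k\le\psi_0$. Lemma 4.2 applies at this index. So, $u(x_k)\le\psi_k\le\psi_K\le\varepsilon$ for all $k\ge K$. By the convex case of Lemma 2.1, all constants depend only on the stated quantities.

(c) Suppose that no iterate is weakly Pareto optimal. Then no iterate minimizes an $F_i$. As each $F_i$ has finitely many distinct subdifferentials, $\|g_k\|$ is bounded away from zero.

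The set $X_K=\{x:F(x)\preceq R^K-\psi_K\mathbf 1\}$ is described by linear inequalities with a fixed matrix, and $x_K$ violates them by at most $\psi_K$. Hoffman's bound [16] gives a constant $H>0$, depending only on this matrix, with $\operatorname{dist}(x_K,X_K)\le H\psi_K$.

Apply Lemma 4.2 with $\mu=1/(2H)$, and let $\delta_k\equiv\delta\le\delta_*$. By (4.5), the maximum in (4.13) is at most $CD_K$ for a constant $C$.

Suppose that the ratio $D_k/\psi_k$ attains a new minimum at $K\ge N$. Since $\psi_k$ is nonincreasing, $D_K\le D_j$ for all $j<K$. Hence, (4.13) gives $\psi_K\le2CD_K$. It follows that $\tau=\inf_kD_k/\psi_k$ is positive, and (4.12) yields
$$u(x_k)\le\psi_k\le(1+\delta\tau)^{-k}\psi_0.\qquad\square$$

## 5. Counterexamples

Here, we show that two ingredients of the method of [1] do not extend to nonsmooth problems.

**The multiplicative forgetting factor.** In [1], the reference value is $\max_j\eta^{\operatorname{sgn}(f_{k-j})j}f_{k-j}$. Let $\eta<1$, and let $f$ be the function (3.9) with $\gamma(1+\beta^2)\ge2$. Start at $(y_0,t_0)$ with $0<\beta|y_0|<t_0$, and use the subgradients $(\pm\beta,1)$.

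Run the method on $f+C$, where $C$ is so large that $0<\eta(f_0+C)\le\min f+C$. Then the reference value always equals the current value, whatever the memory is. So, the method is monotone, and the argument of Asl and Overton [3] applies. Indeed, with $S_k=\sum_{j<k}\alpha_j$, induction gives
$$t_0-S_k\le f_k\le f_0-2S_k.$$
Thus $S_k\le\beta|y_0|$, and $f_k\ge t_0-\beta|y_0|>0$, while $\min f=-1/2$. Hence, this rule fails on a fixed function for every memory. In contrast, the weights (3.4) and (4.1) are unaffected by added constants.

**The multiobjective steepest descent direction.** For $x=(y,v,w)\in\mathbb R^3$, consider the convex polyhedral functions
$$F_1=\max\{4|y|-v+w,\ \|x\|_\infty-20\},\qquad F_2=\max\{|y|+v,\ \|x\|_\infty-20\},$$
which have compact level sets. Near the compact set
$$Z=\{(y,v,0):|y|\le5/4,\ -5\le v\le0\},$$
only the first terms are active, and both functions decrease at unit rate along $(0,-1,-2)$. So, $Z$ contains no Pareto critical point.

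On $Z$, the gradients are $(4s,-1,1)$ and $(s,1,0)$, where $s=\operatorname{sgn}y$. At $y=0$, take the gradients from either side. Their inner product is $3$, which exceeds $\|(s,1,0)\|^2=2$. Thus, the direction of [13], the negative of their shortest convex combination, is $-(s,1,0)$.

Start at $x_0=(1,0,0)$ and take any nonnegative steps that maintain $F(x_k)\preceq F(x_0)+\mathbf 1$. By induction, $w_k=0$, $v_k\le0$ and $4|y_k|-v_k\le5$. So, the iterates never leave $Z$. This covers the componentwise max-type and average-type line searches with any memory. On the same problem, Theorem 4.1 applies to Algorithm 1.

## 6. Conclusions

For semismooth functions with compact level sets and safeguarded trial steps, the standard nonmonotone Armijo rules cannot jam at a point $\bar x$ once $M+1>\Theta(\chi(\bar x))$. This threshold is sharp. A variable forgetting weight gives exact criticality without bundles, sampling or a prescribed sequence of steps. With the least slack direction, the same holds for several objectives that have property (U), such as definable or difference-of-convex ones.

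The bounds in parts (b) and (c) of Theorem 4.1 are not claimed to be polynomial, and finding the true worst-case complexity is a natural next problem. The sharp memory threshold for several objectives, general ordering cones and the numerical behavior of Algorithm 1 also remain to be studied.
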